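# The Sampling Density that Makes Data Rich for Every Gaussian Mixture Kernel

Claude

*Autonomous unpublished manuscript*

## Preamble

Let the centers of a kernel expansion in $\mathbb R^n$ be at least $q$ apart. We prove that any sample with covering radius at most $cq/n$ determines the coefficients stably, for every kernel that is a scale mixture of Gaussians. The constant $c$ is absolute. Examples show that the order $q/n$ cannot be improved, and that no kernel-independent threshold exists for general positive definite kernels.

## §1. Introduction

Smale and Zhou [17] recover a combination of kernel translates, centered on a set $\bar t$, from noisy values on a second set $\bar x$. Their error bounds depend on the smallest singular value of the rectangular kernel matrix, which they call the richness of the data. Their Propositions 1 and 7 bound it from below for sufficiently dense samples. In both, the required density depends on the kernel. They also remark that their decay assumption can be dropped and that more general centers can be allowed.

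We ask how far the kernel can be removed from the density condition.

It cannot be removed altogether. At the endpoint of their decay assumption there is a Mercer kernel for which arbitrarily fine grids give poor data.

It can be removed for scale mixtures of Gaussians. This class contains the Gaussians, inverse multiquadrics and Matérn kernels, of all widths and orders. The centers may be any separated set. If they form a bounded set, the sample need only fill a neighborhood of comparable size. We find the best threshold up to an absolute factor, which we have not tried to make small.

The proof in [17] perturbs a square system. Ours constructs one linear map from the sample to the centers that makes the kernel matrix positive for all Gaussians at once. Unlike invertibility, positivity passes to mixtures.

## §2. Motivating Examples

All point sets are locally finite, $|\cdot|$ is the Euclidean norm, and $B(u,r)$ is a closed ball. Sequences carry the $\ell^2$ norm. For a continuous even function $\psi$ on $\mathbb R^n$, put $K_{\bar x,\bar t}=(\psi(x-t))_{x\in\bar x,\,t\in\bar t}$ and
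$$\lambda_{\bar x}=\inf\big\{\|K_{\bar x,\bar t}\,c\|:\ \|c\|=1,\ c\text{ finitely supported}\big\}.$$
The data are **rich** if $\lambda_{\bar x}>0$ and **poor** otherwise. This agrees with [17] when the matrix is bounded, as it is in all our counterexamples.

A set $\bar x$ is **$\Delta$-dense** in $X$ if every point of $X$ is within distance $\Delta$ of $\bar x$. Distances are Euclidean unless the maximum norm is specified.

Proposition 1 of [17] concerns $\bar t=\mathbb Z^n$ and kernels with
$$\hat\psi\ge c_0>0\ \text{ on }[-\pi,\pi]^n,\qquad 0\le\hat\psi(\xi)\le C_0(1+|\xi|)^{-\alpha},\tag{2.1}$$
where $\alpha>n$. It asserts that $\Delta$-dense sets give rich data once $\Delta$ is below a threshold depending on $n,\alpha,c_0,C_0$.

**Example 1** (the decay exponent is sharp). *There is a Mercer kernel satisfying (2.1) with $\alpha=n$, and $I\le K_{\mathbb Z^n,\mathbb Z^n}\le 2I$, for which every grid $M^{-1}(\mathbb Z^n+\frac12e_1)$, $M\in\mathbb N$, gives poor data.*

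Choose disjoint symmetric open sets $E_M\subset(-\pi,\pi)^n$, all nonempty. The series $\sum|j|^{-n}$ diverges over $\{Ml:\ l\in\mathbb Z^n,\ l_1\text{ odd}\}$. So this set carries finitely supported symmetric weights $0\le p_{M,j}\le|j|^{-n}$ with sum $1$. Define
$$\hat\psi=\chi_{[-\pi,\pi]^n}+\sum_{M,j}p_{M,j}\,\chi_{E_M+2\pi j}.$$
Then (2.1) holds with $\alpha=n$, and $1\le\sum_j\hat\psi(\xi+2\pi j)\le2$ almost everywhere. This gives the continuity of $\psi$, the bounds on $K_{\mathbb Z^n,\mathbb Z^n}$, and the boundedness of sampling on each coset of $\mathbb Z^n$. If $c$ is the sequence of Fourier coefficients of $\chi_{E_M}$, then
$$\sum_tc_t\psi(x-t)=(2\pi)^{-n}\Big(1+\sum_jp_{M,j}e^{2\pi ij\cdot x}\Big)\int_{E_M}e^{i\xi\cdot x}d\xi .$$
The bracket vanishes on the $M$th grid. Thus the remark in [17, §8] on dispensing with decay needs some other hypothesis in its place.

**Example 2** (radial symmetry is not enough). *Given $N>n$ and $\Delta>0$, there is a radial kernel, positive definite on $\mathbb R^N$ and satisfying (2.1) on $\mathbb R^n$ for every $\alpha$, for which some $\Delta$-dense set gives poor data with respect to $\mathbb Z^n$.*

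Let $\Omega_N(|x|)$ be the Fourier transform of the uniform probability measure on the unit sphere of $\mathbb R^N$. Take $\psi(x)=e^{-|x|^2}\Omega_N(\kappa|x|)$. On $\mathbb R^n$, its transform is a Gaussian convolved with a compactly supported probability measure, so (2.1) holds. The zeros of $\Omega_N$ are the positive zeros of a Bessel function and have bounded gaps. For large $\kappa$, the function $\psi$ itself therefore vanishes on a separated $\Delta$-dense set.

## §3. Gaussian Mixtures and Rich Data

Example 2 suggests requiring positive definiteness in every dimension. Write $G_a(x)=e^{-a|x|^2}$. By Schoenberg's theorem [15], the nonzero continuous radial functions that have this property and vanish at infinity are exactly the following.

**Standing Hypothesis.** *$\psi=\int_{(0,\infty)}G_a\,d\mu(a)$ for a finite nonzero positive measure $\mu$.*

We call $\bar t$ **$q$-separated** if its points are at least $q$ apart. Let $G^a_{\bar x,\bar t}$ be the kernel matrix of $G_a$, and set
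$$Q_a(c)=\langle G^a_{\bar t,\bar t}\,c,c\rangle,\qquad \Lambda(\rho)=\inf_{\|c\|=1}\int e^{-a\rho^2}Q_a(c)\,d\mu(a),$$
with $c$ finitely supported. When $K_{\bar t,\bar t}$ is bounded, $\Lambda(0)=1/\|K_{\bar t,\bar t}^{-1}\|$. For $q$-separated centers, §4 gives
$$\Lambda(\rho)\ge\frac12\int\exp\Big\{-a\rho^2-\frac{240n^2}{aq^2}\Big\}d\mu(a)>0.\tag{3.1}$$

Here is the main result. It is proved in §6.

**Theorem 1.** *Assume the standing hypothesis, and let $\bar t\subset\mathbb R^n$ be $q$-separated. Consider either of two settings.*

*(a) $X=\mathbb R^n$ and $\tau=10^{-7}\,q/n$.*

*(b) $\operatorname{diam}\bar t\le D$, $\ q\le R\le D$, $\ X=\bigcup_{t\in\bar t}B(t,R)$, and $\tau=10^{-7}\,(q/n)(R/D)$.*

*If $\bar x$ is $\Delta$-dense in $X$ with $\Delta\le\tau$, then it gives rich data, and*
$$\lambda_{\bar x}\ge\tfrac12\max\Big\{1,\Big(\frac{\tau}{8\Delta}\Big)^{n/2}\Big\}\,\Lambda(\tau).$$

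One cannot replace $\Lambda(\tau)$ by $\Lambda(0)$. To see this, take a single center outside $\bar x$ and a very narrow Gaussian.

For finite $\bar t$ and $\bar x$, and independent centered noise of variance at most $v$, the least squares coefficients have mean square error at most $v|\bar t|/\lambda_{\bar x}^2$. So the kernel affects the size of the error, but not the density at which the estimate takes effect.

For the integer lattice and the maximum norm, the setting of Proposition 1 of [17], two samples per center suffice.

**Theorem 2.** *Assume the standing hypothesis with $\psi$ integrable. Let $\bar t=\mathbb Z^n$ and $\sigma=10^{-3}/n$. Suppose that for every $t\in\mathbb Z^n$, each of the cubes $t+[-\sigma,\sigma]^n$ and $t+[2\sigma,4\sigma]^n$ contains at least $N$ points of $\bar x$. Then*
$$\lambda_{\bar x}\ge\tfrac12\sqrt N\,\Lambda(\sigma\sqrt n).$$
*If $\bar x$ is $\Delta$-dense in $\mathbb R^n$ in the maximum norm and $\Delta\le\sigma$, this applies with $N\ge\max\{1,(\sigma/2\Delta)^n\}$.*

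The next theorem shows how little can be gained.

**Theorem 3.** *Poor data occur in each of the following situations.*

*(a) For every $n$: a Gaussian, a $q$-separated lattice $\bar t$, and a set that is $\frac{\pi e}{2}\frac qn$-dense in $\mathbb R^n$.*

*(b) For every $n$ and $\Delta>\frac1{2n}$: a Gaussian, $\bar t=\mathbb Z^n$, and a set that is $\Delta$-dense in $\mathbb R^n$ in the maximum norm.*

*(c) For $n\ge2$ and arbitrarily large $D$: a Gaussian, a $1$-separated set $\bar t$ of diameter at most $D$, and a set that is $C_nD^{-(1-1/n)}$-dense in $\bigcup_tB(t,1)$. Here $C_n$ depends only on $n$.*

*(d) For $n\ge2$ and every $\varepsilon>0$: a positive combination of two Gaussians, $\bar t=\mathbb Z^n$, and a set obtained from $\mathbb Z^n$ by moving three points by at most $\varepsilon$.*

By (a) and (b), the thresholds in Theorems 1(a) and 2 are optimal up to absolute factors. By (c), the factor $R/D$ cannot be replaced by $(R/D)^\gamma$ with $\gamma<1-1/n$. By (d), Theorem 2 has no version with one sample per center when $n\ge2$, however small the perturbation.

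Let us compare with earlier work. For a fixed, well localized, stable generator, all sufficiently dense sets are sampling sets, with a threshold depending on the generator [2]. On the line, sharp density theorems hold for integer shifts of Gaussian-type totally positive functions [8], and there are results with scattered centers for other special generators [18]. For the Gaussian on $\mathbb Z^2$, near-critical results are known for samples arranged on parallel lines [13].

For scattered centers in several variables, the closest work is that of Quak, Sivakumar and Ward [12, 16] on the invertibility of radial least squares matrices. Oversampling is also used in computation; see [1]. We know of no earlier threshold of order $q$ that is uniform over Gaussian mixtures, nor of a determination of its dependence on $n$.

## §4. Inequalities for Gaussian Matrices

Dilation preserves the standing hypothesis, so in §§4–6 we take $q=1$.

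By comparison of volumes, a ball of radius $r$ contains at most $(2r+1)^n$ centers. Summing over $B(x,2r)$ and the dyadic shells around it gives
$$\sum_{s\in\bar t}\min\Big\{1,\frac r{|x-s|}\Big\}^{2n}\le\sum_{k\ge0}(2^{k+2}r+1)^n4^{-kn}\le2(4r+1)^n.\tag{4.1}$$

Put $\omega(d)=(4d)^{-4n}$. From (4.1) with $r=1$, and from $6d^2\ge4\log(4d)$ for $d\ge1$, we get
$$\sum_{s\ne t}\omega(|s-t|)\le\frac1{25},\qquad e^{-ad^2/8}\le\omega(d)\quad(a\ge48n,\ d\ge1).\tag{4.2}$$
Schur's test now yields
$$\tfrac{24}{25}\|c\|^2\le Q_a(c)\le\tfrac{26}{25}\|c\|^2\qquad(a\ge48n).\tag{4.3}$$

Wider Gaussians need two further bounds. The first is of the type due to Narcowich and Ward [11]. Together with (4.3), it gives (3.1).

**Lemma 1.** *If $p\ge1$ and $b=48n/p$, then $Q_b(c)\ge e^{-5np}\|c\|^2$.*

*Proof.* Let $\|c\|=1$, $\tilde c(\xi)=\sum c_te^{-i\xi\cdot t}$ and $\phi_a(\xi)=(4\pi a)^{-n/2}e^{-|\xi|^2/4a}$. Then $Q_a(c)=\int|\tilde c|^2\phi_a$.

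Put $a_0=48n$ and $U=\{|\xi|^2\le16na_0\}$. Outside $U$ we have $\phi_{a_0}/\phi_{2a_0}\le2^{n/2}e^{-2n}\le1/5$. So (4.3) gives $\int_U|\tilde c|^2\phi_{a_0}\ge1/2$. On $U$ we have $\phi_b/\phi_{a_0}\ge e^{-|\xi|^2/4b}\ge e^{-4np}$. Hence $Q_b(c)\ge\frac12e^{-4np}\ge e^{-5np}$. □

**Lemma 2.** *Let $\operatorname{diam}\bar t\le D$ with $D\ge1$, and let $0<a\le48n$. Define*
$$p=\min\{48n/a,\ D\}\ge1,\qquad\vartheta=\frac{ap}{48n}\le1.\tag{4.4}$$
*Then $Q_a(c)\ge(\vartheta/e)^{270np}\|c\|^2$.*

*Proof.* If $p<D$, then $\vartheta=1$ and Lemma 1 applies. Otherwise $a=\vartheta b$ with $b=48n/D$.

Place the origin at a center, and let $H^a=(e^{2as\cdot t})_{s,t}$. This matrix is $G^a_{\bar t,\bar t}$ multiplied on both sides by $\operatorname{diag}(e^{a|t|^2})$. In particular $H^b\ge e^{-5nD}I$, by Lemma 1.

Expand $H^a=\sum_i\vartheta^iH_i$, where $H_i=((2b\,s\cdot t)^i/i!)_{s,t}$ is positive semidefinite. Since $|\bar t|\le e^{2nD}$ and $2b|s\cdot t|\le96nD$,
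$$\sum_{i>270nD}\|H_i\|\le e^{2nD}e^{-270nD}\sum_{i\ge0}\frac{(96e\,nD)^i}{i!}\le e^{-7nD}.$$
Therefore
$$H^a\ge\vartheta^{270nD}\sum_{i\le270nD}H_i\ge\vartheta^{270nD}e^{-6nD}I.$$
Returning to $G^a_{\bar t,\bar t}$ costs a factor $e^{-2aD^2}\ge e^{-96nD}$. □

## §5. The Transfer Operator

We work in setting (b) of Theorem 1, with $\bar x$ $\tau$-dense in $X$.

**Theorem 4.** *There is an operator $A:\ell^2(\bar x)\to\ell^2(\bar t)$, involving only finitely many samples, with the following properties. Its norm is at most $3/2$. It sends $P|_{\bar x}$ to $P|_{\bar t}$ for every polynomial $P$ of degree at most $2000nD$. For every $a>0$ and every $c$,*
$$\langle AG^a_{\bar x,\bar t}\,c,c\rangle\ge\tfrac34e^{-a\tau^2}Q_a(c).\tag{5.1}$$

Each row of $A$ puts nearly all its weight on one sample close to its center. A small correction makes the row exact on polynomials, which handles wide Gaussians. The correction stays away from all centers, which handles narrow ones.

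For each $t$ choose $x_t\in\bar x$ with $|x_t-t|\le\tau$. Set
$$Y=\{x\in\bar x:\operatorname{dist}(x,\bar t)\ge\tau\},\qquad L=\lceil2000nD\rceil,\qquad w(x)=\max\{1,8|x|\}^{4n}.$$

**Lemma 3.** *For each $t\in\bar t$ there is a real measure $\beta_t=b_t\delta_{x_t}+\gamma_t$ with $\beta_t(P)=P(t)$ whenever $\deg P\le L$. Here $0.98\le b_t\le1$, the measure $\gamma_t$ is supported in $Y\cap B(t,R)$, and*
$$\sum_xw(x-t)\,|\gamma_t(x)|\le0.02.\tag{5.2}$$

*Proof.* First, $Y$ is $3\tau$-dense in $X$. Indeed, a point of $X$ within $2\tau$ of a center can be moved by at most $2\tau$ to a point of $X$ at distance exactly $2\tau$ from $\bar t$. And if a point is at distance at least $2\tau$ from $\bar t$, every sample within $\tau$ of it lies in $Y$.

Translate so that $t=0$. Choose an odd integer $j\in[8R,8R+2]$, and on $B(0,R)$ define
$$h(x)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^{4n},\qquad\sin\theta=|x|/R.$$
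As $j$ is odd, $h$ is a polynomial in $x$ of degree $4n(j-1)\le36nR$. It satisfies $h(0)=1$ and $0\le h\le1/w$ on $B(0,R)$. Put
$$M=L+\deg h\le2037nD,\qquad W(x)=(1-|x|^2/R^2)^{3M}.$$

Let $\deg P\le L$, $F=PhW$, and $\|F\|_\infty=\max_{B(0,R)}|F|$. Chebyshev's growth inequality on lines through $0$ gives $\max_{B(0,R)}|Ph|\le4^M\max_{B(0,R/2)}|Ph|$. So for $3R/4\le|x|\le R$,
$$|F(x)|\le\big(4\,(7/12)^3\big)^M\max_{B(0,R/2)}|F|.$$
Since $4(7/12)^3<1$, the value $\|F\|_\infty$ is attained in $B(0,3R/4)$.

We have $\deg F\le7M$. Bernstein's inequality, at the midpoint of a segment of half-length $R/8$, gives $|\nabla F|\le56M\|F\|_\infty/R$ on $B(0,7R/8)$. As $56M\tau/R\le1/80$, we obtain
$$\max_{Y\cap B(0,R)}|F|\ge\tfrac{77}{80}\|F\|_\infty,\qquad|F(0)-F(x_t)|\le\tfrac1{80}\|F\|_\infty\le0.02\max_{Y\cap B(0,R)}|F|.$$

By the Hahn–Banach theorem there are numbers $g_x$, $x\in Y\cap B(0,R)$, with $\sum|g_x|\le0.02$ and
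$$F(0)=F(x_t)+\sum_xg_xF(x)$$
for all such $F$. Set $b_t=(hW)(x_t)$ and $\gamma_t(x)=g_x\,(hW)(x)$. This gives the reproduction property, (5.2), and $b_t\le1$. Taking $P=1$ gives $b_t\ge0.98$. □

*Proof of Theorem 4.* Let $(Ay)_t=\sum_x\beta_t(x)y_x$. Polynomial reproduction is given by Lemma 3.

At most one center is at distance less than $1/2$ from a given point $x$. So (4.1) with $r=1/2$ gives
$$\sum_t1/w(x-t)\le1+2\cdot3^n/256^n\le2.$$
The matrix $(\gamma_t(x))$ thus has absolute row sums at most $0.02$ and absolute column sums at most $0.04$. The points $x_t$ are distinct, so $\|A\|\le1.04$.

Let $T=AG^a_{\bar x,\bar t}$, so that $T_{ts}=\beta_t(G_a(\cdot-s))$. The definitions of $x_t$ and $Y$ give
$$T_{tt}\ge0.96\,e^{-a\tau^2}.$$
Now let $d=|s-t|\ge1$. Points with $|x-t|<d/2$ are at distance more than $d/2$ from $s$. The other points of the support of $\beta_t$ lie in $Y$, and by (5.2) they carry absolute mass at most $0.02\,\omega(d)$. Hence
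$$|T_{ts}|\le1.02\,e^{-ad^2/4}+0.02\,\omega(d)e^{-a\tau^2}.\tag{5.3}$$

*Case $a\ge48n$.* By (4.2) and $\tau^2\le1/8$, the right side of (5.3) is at most $1.04\,\omega(d)e^{-a\tau^2}$. Schur's test gives $\langle Tc,c\rangle\ge0.9\,e^{-a\tau^2}\|c\|^2$. With (4.3), this proves (5.1).

*Case $a\le48n$.* Let $E=T-G^a_{\bar t,\bar t}$, and take $p,\vartheta$ from (4.4). By Lemma 2 it suffices to show that
$$\|E\|\le\tfrac14(\vartheta/e)^{270np}.\tag{5.4}$$

Put $k=\lceil600np\rceil$. Then $n\le k\le601np$ and $2k\le L$. The measure $\beta_t-\delta_t$ annihilates polynomials of degree at most $L$, is supported in $B(t,R)$, and has absolute mass at most $3$. By Taylor's formula,
$$\big|(\beta_t-\delta_t)(e^{i\xi\cdot x})\big|\le3\min\Big\{1,\frac{eR|\xi|}{L}\Big\}^L\le3\Big(\frac{e|\xi|}{2000n}\Big)^{2k}.$$
We have $G_a(x)=\int e^{i\xi\cdot x}\phi_a(\xi)\,d\xi$ and
$$\int|\xi|^{2k}\phi_a=(2a)^k\,n(n+2)\cdots(n+2k-2)\le(6ak)^k.$$
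Since $ak\le48\cdot601\,n^2\vartheta$, every entry of $E$ satisfies
$$|E_{ts}|\le3\Big(\frac{6\cdot48\cdot601\,e^2}{2000^2}\,\vartheta\Big)^k\le3(\vartheta/e)^{600np}.\tag{5.5}$$

If $p=D$, then $|\bar t|\le e^{2np}$, and (5.4) follows from (5.5).

If $p<D$, then $\vartheta=1$ and $a=48n/p$. Consequently
$$e^{-ad^2/4}=(e^{-6d^2/p})^{2n}\le\min\{1,\sqrt p/d\}^{4n}.$$
So (5.3) gives $|E_{ts}|\le3\min\{1,\sqrt p/|s-t|\}^{4n}$, and this also holds for $s=t$. Take the geometric mean of this bound and (5.5), and apply (4.1) and Schur's test:
$$\|E\|\le6(4\sqrt p+1)^ne^{-300np}\le6e^{-296np}.$$
Again (5.4) holds. □

**Remark.** Sweeping a point mass onto a dense set, and localizing it with a multiplier, goes back to Beurling's balayage [4]. The Hahn–Banach step is the norming set method of Jetter, Stöckler and Ward [9]. Dyn and Ron [7] transfer kernel expansions from one set of centers to another. What is needed here in addition is the form of $\beta_t$, which gives (5.1) at all widths simultaneously.

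## §6. Estimating the Richness for Scattered Centers

*Proof of Theorem 1.* Consider setting (b). Integrating (5.1) against $\mu$ gives
$$\tfrac32\|K_{\bar x,\bar t}\,c\|\,\|c\|\ge\langle AK_{\bar x,\bar t}\,c,c\rangle\ge\tfrac34\Lambda(\tau)\|c\|^2.$$
So every set that is $\tau$-dense in $X$ has richness at least $\Lambda(\tau)/2$.

Suppose $\Delta\le\tau/8$. In $\bigcup_tB(t,R-\tau/8)$ choose a maximal family of points $u_i$ with mutual distances greater than $\tau/2$. Each ball $B(u_i,\tau/8)$ lies in $X$, and is covered by $\Delta$-balls around samples in $B(u_i,\tau/4)$. Each of the disjoint balls $B(u_i,\tau/4)$ therefore contains at least $N=\lceil(\tau/8\Delta)^n\rceil$ samples.

Choosing one sample from each of these balls gives a $\tau$-dense set, because $\frac18+\frac12+\frac14<1$. Thus $\bar x$ contains $N$ disjoint $\tau$-dense sets. Adding their squared estimates proves (b).

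In setting (a), let $c$ be finitely supported. Apply (b) to its support, with $R=D$ sufficiently large. Passing to a subset of the centers does not decrease $\Lambda(\tau)$. □

## §7. The Integer Lattice

For $z\in\mathbb C$ and $|\xi|\le\pi$, Poisson summation gives
$$Z_a(z,\xi):=\sum_{k\in\mathbb Z}e^{-a(z-k)^2}e^{ik\xi}=\sqrt{\pi/a}\,\sum_{j\in\mathbb Z}e^{-v_j^2/4a}e^{iv_jz},\qquad v_j=\xi+2\pi j.$$
In particular $Z_a(0,\xi)>0$.

**Lemma 4.** *For all $a>0$ and $|z|\le1/4$, we have $|e^{az^2}Z_a(z,\xi)|\le8\,Z_a(0,\xi)$.*

*Proof.* If $a\ge4$, the first series bounds the left side by $\sum_ke^{-2k^2}<1.3$. It also shows that $Z_a(0,\xi)>0.9$.

If $a\le4$, the second series gives $Z_a(z,\xi)/Z_a(0,\xi)=\sum p_je^{iv_jz}$, with $p_j\ge0$ and $\sum p_j=1$. For $j\ne0$ we have $p_j\le e^{-(v_j^2-\pi^2)/16}$. In increasing order, the numbers $|v_j|$ lie in $[0,\pi],[\pi,2\pi],\dots$. So the ratio in question is at most
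$$e^{1/4}\Big(e^{\pi/2}+\sum_{k\ge2}e^{k\pi/4-(k^2-1)\pi^2/16}\Big)<8.\qquad\square$$

*Proof of Theorem 2.* Split $\psi=\psi_1+\psi_2$ according to $a\le48n$ and $a>48n$. For finitely supported $c$, split $f=\sum c_t\psi(\cdot-t)$ as $f_1+f_2$ in the same way. Put
$$u=f_1|_{\mathbb Z^n},\qquad\rho=\sigma\sqrt n,\qquad m=\int_{a>48n}e^{-a\rho^2}d\mu.$$

We treat $f_1$ by the Taylor series argument of Duffin and Eachus [6]. The sequence $(f_1(t+z))_t$ is obtained from $c$ by the Fourier multiplier
$$\int_{a\le48n}\prod_iZ_a(z_i,\xi_i)\,d\mu(a).$$
At $z=0$ this multiplier is bounded, since $Z_a(0,\xi)\le1+\sqrt{\pi/a}$ and $\psi$ is integrable.

By Lemma 4 and Cauchy's estimates, for $a\le48n$ the Taylor coefficients of $\prod_iZ_a(z_i,\xi_i)/Z_a(0,\xi_i)$ are dominated by the coefficients $\Phi_\alpha$ of
$$\Phi(z)=\prod_{i=1}^ne^{48nz_i^2}\Big(1+\frac{32z_i}{1-4z_i}\Big).$$
Since $Z_a(0,\xi)>0$, we may integrate these bounds in $a$. Parseval's identity then gives $\|(\partial^\alpha f_1(t)/\alpha!)_t\|\le\Phi_\alpha\|u\|$. The function $f_1$ is entire, and $\Phi(4\sigma,\dots,4\sigma)\le e^{0.131}<8/7$. Therefore
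$$\Big\|\Big(\sup_{\|z\|_\infty\le4\sigma}|f_1(t+z)-u_t|\Big)_t\Big\|\le\tfrac17\|u\|.\tag{7.1}$$

For real $z$ with $\|z\|_\infty\le4\sigma$ and $s\ne t$, we have $|t+z-s|\ge|t-s|/2$. As $\rho^2\le1/8$, (4.2) gives
$$|f_2(t+z)-c_t\psi_2(z)|\le m\sum_{s\ne t}\omega(|s-t|)\,|c_s|.\tag{7.2}$$
As a sequence in $t$, the right side has norm at most $m\|c\|/25$.

Choose samples $t+z_t$ and $t+z_t'$ in the first and second cube. Then $|z_t|\le\rho\le|z'_t|$, so $\psi_2(z_t)\ge m\ge\psi_2(z_t')$. Write $m$ as a convex combination of these two values. Let $y_t$ be the same combination of $f(t+z_t)$ and $f(t+z'_t)$. By (7.1), (7.2) and $\langle u,c\rangle\ge0$,
$$\|y-(u+mc)\|\le\tfrac17(\|u\|+m\|c\|)\le\tfrac{\sqrt2}7\|u+mc\|.$$
By (4.3), $\langle u+mc,c\rangle\ge\frac{25}{26}\Lambda(\rho)\|c\|^2$. Hence $\|y\|\ge\frac12\Lambda(\rho)\|c\|$.

Since $y_t^2\le f(t+z_t)^2+f(t+z_t')^2$, summing over $N$ disjoint choices of samples proves the estimate. The last assertion follows from the covering count of §6, with cubes in place of balls. □

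## §8. Poor Data

The constructions use the known behavior of wide Gaussians. Their combinations approach band-limited functions on a lattice [3] and polynomials on a finite set [5, 14]. We prove the forms we need.

**Lemma 5.** *Let $\bar t$ be a lattice and $\bar t^*=\{\eta:\eta\cdot\bar t\subset2\pi\mathbb Z\}$. Suppose that $|\xi|<|\xi+\eta|$ for all nonzero $\eta\in\bar t^*$, and that $\xi\cdot v=\pi/2$. Fix any norm on $\mathbb R^n$ and any $\Delta>\|v\|$. Then for all small $a$, some separated set that is $\Delta$-dense in this norm gives poor data for $G_a$.*

*Proof.* By Poisson summation, $F_a(x)=\sum_t\cos(\xi\cdot t)G_a(x-t)$ is a positive multiple of
$$\sum_{\eta\in\bar t^*}e^{-(|\xi+\eta|^2-|\xi|^2)/4a}\cos((\xi+\eta)\cdot x).$$
As $a\to0$, this sum tends uniformly to $\cos(\xi\cdot x)$.

Choose $0<\varepsilon<1$ with $(1+\varepsilon)\|v\|+\varepsilon\le\Delta$. For each $u$, the function $s\mapsto\cos(\xi\cdot(u+sv))$ vanishes at some $s_0\in[-1,1]$. Its values at $s_0\pm\varepsilon$ have opposite signs and modulus $\sin(\pi\varepsilon/2)$. So for small $a$ the zeros of $F_a$ are $(1+\varepsilon)\|v\|$-dense. A maximal $\varepsilon$-separated subset $\bar x$ of these zeros is $\Delta$-dense.

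Let $c_t=\cos(\xi\cdot t)$ for $|t|\le r$, and $c_t=0$ otherwise. Since $\max\{|\cos\theta|,|\cos2\theta|\}\ge1/2$, the quantity $\|c\|^2$ is at least a constant times $r^n$. For $x\in\bar x$,
$$|(G^a_{\bar x,\bar t}\,c)_x|\le Ce^{-a(|x|-r)^2/2},$$
with $C$ independent of $r$. This is immediate for $|x|\ge r$, and follows from $F_a(x)=0$ for $|x|<r$. Hence $\|G^a_{\bar x,\bar t}\,c\|^2=O(r^{n-1})$, and $\lambda_{\bar x}=0$. □

*Proof of Theorem 3.* (a) Take $q=1$. The unit ball has volume $V_n<(2\pi e/n)^{n/2}$. By the Minkowski–Hlawka theorem, there is a $1$-separated lattice of covolume at most $V_n$. The Voronoi cell of $\bar t^*$ then has volume at least $(2\pi)^n/V_n>V_n(n/e)^n$. So its interior contains a point $\xi$ with $|\xi|>n/e$. Apply Lemma 5 with $v=\pi\xi/(2|\xi|^2)$.

(b) Apply Lemma 5 with $\xi=\theta(1,\dots,1)$ and $v=\frac{\pi}{2n\theta}(1,\dots,1)$, where $\theta<\pi$ is close to $\pi$.

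(c) Fix a large integer $d$, and let $N\le(d+1)^n$ be the dimension of the space of polynomials of degree at most $d$. Take $N$ points of $2\mathbb Z^{n-1}\times\{0\}$ in a cube of side $2N^{1/(n-1)}$. Move each by less than $1/2$, so that the resulting set $\bar t$ is unisolvent for these polynomials. It is $1$-separated, and its diameter is at most $D=C'_nd^{n/(n-1)}$.

For $|\alpha|\le d$, choose $c$ with $\sum_tc_tt^\beta=\alpha!\,\delta_{\alpha\beta}$ for all $|\beta|\le d$. Then, uniformly on compact sets as $a\to0$,
$$(2a)^{-|\alpha|}\sum_tc_te^{a|t|^2}G_a(x-t)=e^{-a|x|^2}\big(x^\alpha+O(a)\big).$$
So combinations of the translates $G_a(\cdot-t)$ approximate $\prod_{k=1}^d(x_n+2-4k/d)$ locally uniformly.

The compact set $X=\bigcup_tB(t,1)$ lies in the slab $|x_n|\le2$. For small $a$, on every vertical line meeting $X$, the approximant changes sign within $1/d$ of each height $-2+4k/d$. Its zeros are therefore $5/d$-dense in $X$. A finite subset of them is $6/d$-dense and gives poor data. Finally, $6/d=C_nD^{-(1-1/n)}$.

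(d) We may assume $\varepsilon<1/2$. In the first coordinate plane take $s_1=(0,0)$, $s_2=(k,1)$ and $s_3=(k+1,1)$. The point $s_2$ is within $1/k$ of the line through the other two. So for large $k$ there are continuous paths $u_i(\theta)$, $0\le\theta\le1$, in this plane, with $0<|u_i(\theta)-s_i|\le\varepsilon$, such that the triangles $u(0)$ and $u(1)$ have opposite orientations.

By the Cauchy–Binet formula,
$$\det(e^{2au_i\cdot s_j})=4a^2\det(1,u_i)\det(1,s_j)+O(a^3).$$
We may thus fix $a$ so that the determinant of $H(\theta)=(G_a(u_i(\theta)-s_j))_{i,j}$ has opposite signs at $\theta=0$ and $\theta=1$.

Let $\bar x(\theta)$ be $\mathbb Z^n$ with each $s_i$ replaced by $u_i(\theta)$, and index it by $\mathbb Z^n$. Let $\psi=G_a+\kappa G_b$. Write $K_{\bar x(\theta),\mathbb Z^n}$ in blocks corresponding to $\{s_1,s_2,s_3\}$ and its complement.

As $b\to\infty$, the matrix of $G_b$ tends in norm, uniformly in $\theta$, to the projection onto the complement. For large $b$, the second diagonal block of $K_{\bar x(\theta),\mathbb Z^n}$ is at least $\kappa I/2$. Its $3\times3$ Schur complement is continuous in $\theta$, and tends uniformly to $H(\theta)$ as first $b\to\infty$ and then $\kappa\to\infty$. For suitable $\kappa$ and $b$, the Schur complement is therefore singular at some $\theta$. There $K_{\bar x(\theta),\mathbb Z^n}$ has a nonzero null vector in $\ell^2$. □

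## §9. Extension to Kernels that Are Not Positive Definite

The operator $A$ reproduces polynomials, so it can be combined with Micchelli's argument [10] for conditionally positive definite functions.

Let $k\ge1$, and let $\Psi\in C[0,\infty)\cap C^k(0,\infty)$ satisfy
$$(-1)^k\Psi^{(k)}(r)=\int_{(0,\infty)}e^{-ar}d\mu(a),\qquad r>0,$$
for a nonzero positive measure $\mu$, not necessarily finite. Up to sign, the functions $\Psi(|x|^2)$ include the multiquadrics and the polyharmonic splines of all orders.

**Theorem 5.** *Let $\bar t$ be finite and $q$-separated, and let $\bar x$ be $10^{-7}q/n$-dense in $\mathbb R^n$. Let*
$$f=\sum_tc_t\Psi(|\cdot-t|^2)+P,$$
*where $\deg P<k$ and $c$ annihilates the polynomials of degree less than $k$. If $f$ vanishes on $\bar x$, then $c=0$ and $P=0$.*

*Proof.* Scale to $q=1$, and apply Theorem 4 with $R=D\ge\max\{k,\operatorname{diam}\bar t\}$. For a function $g$ on $[0,\infty)$, set
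$$\mathcal F(g)=\big\langle A\,\big(g(|x-t|^2)\big)_{x,t}\,c,\ c\big\rangle.$$
This is a finite linear combination of values of $g$.

It vanishes on polynomials $g$ of degree less than $k$. Indeed, each monomial of $g(|x-t|^2)$ has degree less than $k$ in $t$ or in $x$. In the first case it is annihilated by $c$. In the second it is reproduced by $A$ and then annihilated by $c$. For the same reason the term $P$ drops out, and $\mathcal F(\Psi)=\langle A(f|_{\bar x}),c\rangle=0$.

Let $\mathcal Rg$ be $g$ minus its Taylor polynomial of degree $k-1$ at $r=1$. The integral form of the remainder and Tonelli's theorem give
$$\mathcal R\Psi(r)=\int\mathcal R(e^{-a\,\cdot})(r)\,a^{-k}d\mu(a)$$
for $r>0$. Monotone convergence extends this to $r=0$. By (5.1),
$$0=\int\mathcal F(e^{-a\,\cdot})\,a^{-k}d\mu(a)\ge\frac34\int e^{-a\tau^2}Q_a(c)\,a^{-k}d\mu(a),$$
so $c=0$. Then $P$ vanishes on a set within bounded distance of every point. Its leading homogeneous part vanishes in every direction, and hence $P=0$. □

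**Remark.** Two questions are left open. The best constant in Theorem 1(a) is only located between $10^{-7}$ and $\pi e/2$. Also, Theorem 1(b) uses samples beyond the region occupied by the centers, and Theorem 3(c) shows that this is unavoidable for thin sets. We do not know whether, for centers in a cube, a sample that is $c_nq$-dense in that cube alone is rich for every Gaussian mixture.

## References

[1] B. Adcock, D. Huybrechs, and C. Piret, Stable and accurate least squares radial basis function approximations on bounded domains, arXiv:2211.12598.

[2] A. Aldroubi and H. G. Feichtinger, Exact iterative reconstruction algorithm for multivariate irregularly sampled functions in spline-like spaces: the $L^p$-theory, Proc. Amer. Math. Soc. **126** (1998), 2677–2686.

[3] B. J. C. Baxter and N. Sivakumar, On shifted cardinal interpolation by Gaussians and multiquadrics, J. Approx. Theory **87** (1996), 36–59.

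[4] A. Beurling, Collected Works, Vol. 2: Harmonic Analysis, Birkhäuser, 1989.

[5] T. A. Driscoll and B. Fornberg, Interpolation in the limit of increasingly flat radial basis functions, Comput. Math. Appl. **43** (2002), 413–422.

[6] R. J. Duffin and J. J. Eachus, Some notes on an expansion theorem of Paley and Wiener, Bull. Amer. Math. Soc. **48** (1942), 850–855.

[7] N. Dyn and A. Ron, Radial basis function approximation: from gridded centres to scattered centres, Proc. London Math. Soc. **71** (1995), 76–108.

[8] K. Gröchenig, J. L. Romero, and J. Stöckler, Sampling theorems for shift-invariant spaces, Gabor frames, and totally positive functions, Invent. Math. **211** (2018), 1119–1148.

[9] K. Jetter, J. Stöckler, and J. D. Ward, Error estimates for scattered data interpolation on spheres, Math. Comp. **68** (1999), 733–747.

[10] C. A. Micchelli, Interpolation of scattered data: distance matrices and conditionally positive definite functions, Constr. Approx. **2** (1986), 11–22.

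[11] F. J. Narcowich and J. D. Ward, Norm estimates for the inverses of a general class of scattered-data radial-function interpolation matrices, J. Approx. Theory **69** (1992), 84–109.

[12] E. Quak, N. Sivakumar, and J. D. Ward, Least squares approximation by radial functions, SIAM J. Math. Anal. **24** (1993), 1043–1066.

[13] J. L. Romero, A. Ulanovskii, and I. Zlotnikov, Sampling in the shift-invariant space generated by the bivariate Gaussian function, arXiv:2306.13619.

[14] R. Schaback, Multivariate interpolation by polynomials and radial basis functions, Constr. Approx. **21** (2005), 293–317.

[15] I. J. Schoenberg, Metric spaces and completely monotone functions, Ann. of Math. **39** (1938), 811–841.

[16] N. Sivakumar and J. D. Ward, On the least squares fit by radial functions to multidimensional scattered data, Numer. Math. **65** (1993), 219–243.

[17] S. Smale and D. X. Zhou, Shannon sampling and function reconstruction from point values, Bull. Amer. Math. Soc. **41** (2004), 279–305.

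[18] A. Ulanovskii and I. Zlotnikov, Sampling in quasi shift-invariant spaces and Gabor frames generated by ratios of exponential polynomials, arXiv:2402.03090.
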